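# A cubic lower bound for stochastic composite objective mirror descent with Lipschitz regularizers and Gaussian noise, sharp in the Euclidean case

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how close to stationarity stochastic composite objective mirror descent (SCOMID) must come on unconstrained problems with a smooth loss, an arbitrary $\ell$-Lipschitz regularizer and independent $N(0,\sigma^2I)$ gradient noise. The stepsizes are non-increasing, non-summable and square-summable. For the Euclidean distance in any fixed dimension $d\ge2$, we prove that the optimal almost sure bound on the Clarke residual of the best accumulation point of a bounded run has exact order $\min\{\sigma,\ell^3/\sigma^2\}$. The worst-case error is therefore positive although the noise is unbiased, and it decreases once the noise exceeds $\ell$. The lower bound uses an explicit planar regularizer that does not depend on the stepsizes. It also holds for the generalized projected gradient, and for every fixed $C^2$ mirror map whose Hessian is bounded above and below, with a constant depending on those bounds.

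**Keywords** SCOMID · Almost sure convergence · Lower bound · Non-convex and non-smooth optimization · Brownian ratchet

## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^d}\{\Phi(x)=F(x)+R(x)\},\tag{1}$$

where $F$ has a Lipschitz gradient and the regularizer $R$ is $\ell$-Lipschitz, but possibly non-convex and non-smooth. Given a stochastic gradient $g_t$ of $F$, SCOMID [6] takes the step

$$x_{t+1}\in\arg\min_x\{\eta_t\langle g_t,x\rangle+\eta_tR(x)+B_\psi(x,x_t)\},\tag{2}$$

where $B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. The Euclidean choice $\psi=\|\cdot\|^2/2$ gives proximal stochastic gradient descent.

Liang, Xu, Zhang and Mandic [12] analysed (2) without assuming that $R$ is convex or that $g_t$ is unbiased. For stepsizes of order $t^{-1/2-\delta}$, they proved that the smallest squared norm of the generalized projected gradient up to time $t$ is $o(t^{2\delta})$ almost surely (a.s.). Letting $\delta\to0$, they interpret this as closeness to zero, although the bound allows a positive limit. A positive limit is expected under bias, since a constant bias changes the objective. We ask what the non-convexity of $R$ costs by itself, when the noise is unbiased, independent and Gaussian.

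Earlier work leaves a wide gap (Table 1). For definable or suitably regular objectives, bounded runs accumulate only at critical points [5, 13]. For general regularizers, the guarantee of [17] has an error proportional to $\sigma$. Gao, Rodomanov and Stich [7] give a lower bound of that order over a finite horizon, using a quadratic regularizer whose curvature depends on the stepsizes. The bounded-noise examples of [10, 11] converge to non-minimizing points, which are still Clarke critical. Daniilidis and Drusvyatskiy [3] construct a bounded run with no critical accumulation point, but for the deterministic subgradient method with specially chosen subgradients and initial point.

**Table 1** Stationarity results for non-smooth or composite problems

| Citation | Function class | Noise | Result |
|---|---|---|---|
| [5, 13] | Definable or regular | Unbiased | Zero residual a.s. on bounded runs |
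| [17] | Non-convex $R$ | Unbiased | $O(\sigma)$ in expectation |
| [12] | Non-convex $R$ | Biased | Squared measure $o(t^{2\delta})$ a.s. |
| [7] | $R$ depends on the stepsizes | Gaussian | $\Omega(\sigma)$ over a finite horizon |
| [3] | Lipschitz | None | Failure for one subgradient selection |
| This paper | $\ell$-Lipschitz $R$ | Gaussian | $\Theta(\min\{\sigma,\ell^3/\sigma^2\})$ on bounded runs (Euclidean, fixed $d\ge2$) |

Our contributions, for noise $N(0,\sigma^2I)$ and the stepsizes of Assumption 1, are as follows.

- We construct a planar problem on which, with positive probability, every accumulation point has Clarke residual at least $c\min\{\sigma,\ell^3/\sigma^2\}$ (Theorem 1). The same problem works for all these stepsizes and all fixed $C^2$ mirror maps with given Hessian bounds. In particular, the rate in [12] cannot be improved to $o(1)$ (Corollary 1).
- We prove a matching upper bound for bounded Euclidean runs, with a constant depending only on $d$ and no assumption on $R$ beyond Lipschitz continuity (Theorem 2). To our knowledge, this cubic law is new.

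The lower bound is a Brownian ratchet [14]. Small asymmetric ripples in $R$ turn the noise into a drift that is cubic in their slope, and this drift holds the iterates on a hillside. The upper bound shows that, at large scales, no Lipschitz regularizer can produce an effect of first or second order.

Several tools are borrowed. Correctors come from homogenization [1], and Lemma 1 is a drift estimate in the style of [8]. Oscillating in one direction while certifying non-criticality in another is an idea used in [3]. The upper bound uses an Irving–Kirkwood stress identity [9], a standard singular integral argument [16] and exponential conjugation as in [4]. It also passes to limits of difference quotients, as [11] does for definable functions.

## 2 Preliminaries

### 2.1 Notations

- $\Gamma(\ell,\sigma)=\min\{\sigma,\ell^3/\sigma^2\}$.
- $\mathcal F_t$ is the history before $g_t$ is drawn, and $\varphi$ is the standard Gaussian density on $\mathbb R^d$.
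- $\partial$ is the Clarke subdifferential. It is upper semicontinuous and satisfies the mean value theorem [2].
- $x_t^+$ is the result of (2) with $(g_t,\eta_t)$ replaced by $(\nabla F(x_t),\eta_t/2)$. The generalized projected gradient of [12] is $G_t=2(x_t-x_t^+)/\eta_t$.

### 2.2 Convergence criterion

The Clarke residual $\operatorname{res}(x)=\operatorname{dist}(0,\partial\Phi(x))$ is lower semicontinuous. For a bounded run, put

$$\operatorname{res}_\infty=\min\{\operatorname{res}(x):x\text{ is an accumulation point of }(x_t)\}.$$

**Remark 1** In the Euclidean case $G_t\in\nabla F(x_t)+\partial R(x_t^+)$, so $\operatorname{res}_\infty\le\liminf_t\|G_t\|$ when $\eta_t\to0$. Our lower bound covers both criteria. Our upper bound concerns $\operatorname{res}_\infty$ only.

### 2.3 Definitions and lemmas

We use the Robbins–Siegmund theorem [15] in the following form. If $Y_t\ge0$ is adapted and $\mathbb E[Y_{t+1}|\mathcal F_t]\le(1+a_t)Y_t+a_t$ for summable constants $a_t\ge0$, then $Y_t$ has a finite limit a.s.

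**Lemma 1** Let $\eta_t>0$ be non-increasing, and let $\xi_t\sim N(0,I_2)$ be independent of $\mathcal F_t$. Let $D_t$ be $\mathcal F_{t+1}$-measurable. Suppose that, on events $A_t\in\mathcal F_t$,

$$|D_t|\le C_0\eta_t(1+\|\xi_t\|),\qquad \mathbb E[D_t|\mathcal F_t]\ge\gamma\eta_t,$$

where $\gamma>0$. Then there is $c=c(C_0,\gamma)>0$ such that, for all $k\ge1$ and $w>0$,

$$\mathbb P\big(\exists t\ge k:\ A_k,\dots,A_t\text{ hold and }D_k+\dots+D_t\le-w\big)\le e^{-cw/\eta_k}.$$

*Proof* Apply $e^{-z}\le1-z+z^2e^{|z|}$ with $z=cD_t/\eta_k$ and $cC_0\le1$. On $A_t$,

$$\mathbb E[e^{-z}|\mathcal F_t]\le1-(\eta_t/\eta_k)(c\gamma-Cc^2)\le1$$

for small $c$. Hence $\exp(-c\eta_k^{-1}\sum_{i=k}^t1_{A_i}D_i)$ is a non-negative supermartingale. Its maximal inequality gives the claim. ∎

The ripples will have the profile

$$h(u)=2-\cos u-\tfrac12\sin2u,\qquad h'(u)=\sin u-\cos2u.$$

Note that $0<h<4$, $|h'|\le2$ and $|h''|\le3$. For $0<\nu\le1/6$, the map $y\mapsto y+\nu h'(y)$ has a 2-Lipschitz inverse.

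**Lemma 2** (Cubic ratchet) For $\kappa\ge1$ there are $\nu_0\in(0,1/6]$ and $\gamma_0>0$ with the following property. For $\lambda\in[1/\kappa,2\kappa]$ and $\nu\in(0,\nu_0]$ there is a $2\pi$-periodic function $\chi=\chi_{\lambda,\nu}$, jointly continuous in its parameters and argument, such that $|\chi|,|\chi'|\le1$ and

$$\mathbb E[\chi(Y)-\nu h'(Y)]-\chi(u)\ge\gamma_0\nu^3\qquad\text{for all }u.\tag{3}$$

Here $Y$ solves $Y+\nu h'(Y)=u+Z$, with $Z\sim N(0,\lambda^2)$.

*Proof* Put $f=h'$ and $q=e^{-\lambda^2/2}$, and write $\operatorname{av}$ for the mean over a period. The operator $\mathcal T\zeta(u)=\mathbb E\zeta(u+Z)$ multiplies the $k$th harmonic by $q^{k^2}$. So $\mathcal N=(I-\mathcal T)^{-1}$ is defined on trigonometric polynomials of mean zero. Both operators are symmetric and commute with differentiation, which gives $\operatorname{av}(f\,\mathcal Nf')=0$. We may therefore define

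$$\zeta_1=-\mathcal Nf,\qquad \zeta_2=\mathcal N\mathcal T(f\,\mathcal Nf'),\qquad \zeta_3=\mathcal N\mathcal T(f_3-\operatorname{av}f_3),$$

where $f_3=-f\zeta_2'+\frac12(f^2\zeta_1')'$. Set $\zeta=\nu\zeta_1+\nu^2\zeta_2+\nu^3\zeta_3$ and $\chi=\zeta+\nu f$.

With $y=u+Z$ we have $Y=y-\nu f(y)+\nu^2(ff')(y)+O(\nu^3)$. Hence, uniformly in $y$ and $\lambda$,

$$\zeta(Y)=\big[\nu\zeta_1+\nu^2(\zeta_2-f\zeta_1')+\nu^3(\zeta_3+f_3)\big](y)+O(\nu^4).$$

The left side of (3) is $\mathbb E\zeta(Y)-\zeta(u)-\nu f(u)$. By the choice of the $\zeta_i$, its first two orders vanish and it equals $\nu^3\operatorname{av}f_3+O(\nu^4)$. Moreover,

$$\operatorname{av}f_3=\operatorname{av}(f'\zeta_2)=\operatorname{av}\big(f\cdot\mathcal Nf'\cdot\mathcal N\mathcal Tf'\big),$$

where

$$\mathcal Nf'=\frac{\cos u}{1-q}+\frac{2\sin2u}{1-q^4},\qquad \mathcal N\mathcal Tf'=\frac{q\cos u}{1-q}+\frac{2q^4\sin2u}{1-q^4}.$$

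The only non-zero means in this product are $\operatorname{av}(\sin u\cos u\sin2u)=\operatorname{av}(\cos2u\cos^2u)=1/4$. Thus

$$\operatorname{av}f_3=\frac{q+q^4}{2(1-q)(1-q^4)}-\frac{q}{4(1-q)^2}=\frac{q}{4(1+q^2)}>0.$$

Since $\chi$ and $\chi'$ are $O(\nu)$, a small $\nu_0$ completes the proof. ∎

The next lemma is the main step of the upper bound. The weight $\pi$ need not be integrable.

**Lemma 3** (Almost invariance of the Gibbs weight) There are $\ell_0\in(0,1/16]$ and $C$, depending only on $d$, with the following property. Let $U:\mathbb R^d\to\mathbb R$ be $\ell$-Lipschitz with $0<\ell\le\ell_0$. Put $b=-\nabla U$ (defined a.e.), $\pi=e^{-2U}$, and

$$Q(x,y)=\varphi(y-x-b(x)),\qquad Qg(x)=\int Q(x,y)g(y)\,dy.$$

Then $\|Q^m\|_{L^2(\pi)\to L^2(\pi)}\le2e^{C\ell^6m}$ for all $m\ge1$.

*Proof* All constants depend only on $d$. We have

$$\nabla\pi=2b\pi,\qquad \pi(x+w)\le e^{2\ell\|w\|}\pi(x).\tag{4}$$

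Write $f=O_\pi(\delta)$ if $|f|\le C\delta\pi$ a.e. Let $Hf=\varphi*f$ and $Q^*\rho(y)=\int\rho(x)Q(x,y)\,dx$. Call a function *negligible* if it has the form $y\mapsto\int\pi(x)N(x,y)\,dx$, where

$$\int N(x,y)\,dy=0,\qquad |N(x,y)|\le C\ell^3e^{-\|y-x\|^2/3}.\tag{5}$$

We write $\approx$ for equality up to a negligible function. For example, $\operatorname{div}Hf\approx0$ if $f=O_\pi(\ell^3)$. For $\rho=O_\pi(1)$, Taylor expansion of $\varphi(y-x-b)$ in $b$ gives

$$Q^*\rho\approx H\rho-\operatorname{div}H(\rho b)+\tfrac12\operatorname{div}\operatorname{div}H(\rho\,bb^{\top}).\tag{6}$$

The last term is negligible if $\rho=O_\pi(\ell)$, and the last two are negligible if $\rho=O_\pi(\ell^2)$. In Steps 1–3 we construct $\rho=\pi+O_\pi(\ell)$ with $Q^*\rho\approx\rho$.

*Step 1: the first order.* Let $K$ be the even kernel with Fourier transform $z/(e^z-1)$, where $z=k\cdot k/2$. This transform is holomorphic near the tube $\|\operatorname{Im}k\|\le1$ and has Gaussian decay in it. Shifting the contour gives $|K(w)|\le Ce^{-\|w\|}$. Also $\int K=1$ and $\varphi*K-K=\frac12\Delta\varphi$.

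Put $\rho_0=K*\pi$. By (4), $\rho_0-\pi=O_\pi(\ell)$ and $(H-I)\rho_0=\operatorname{div}H(\pi b)$. So (6) becomes

$$Q^*\rho_0-\rho_0\approx-\operatorname{div}H\big((\rho_0-\pi)b\big)+\tfrac12\operatorname{div}\operatorname{div}H(\rho_0bb^\top).\tag{7}$$

We now show that the first term is also a double divergence, up to a negligible error. Let $\delta_w(x)=\pi(x+w)-\pi(x)$ and $J_w(x)=\delta_w(x)\nabla\pi(x+w)$. Then

$$\big(\delta_w(x)+\delta_{-w}(x)\big)\nabla\pi(x)=J_w(x)-J_w(x-w)-\tfrac12\nabla\big(\delta_w(x)^2\big).$$

Integrate against $K(w)/2$. Since $K$ is even, we obtain $(\rho_0-\pi)\nabla\pi=\operatorname{div}S$ in distributions, with the divergence taken row by row and

$$S(x)=\frac12\int K(w)\Big[\int_0^1J_w(x-tw)w^\top dt-\tfrac12\delta_w(x)^2I\Big]dw.$$

By (4), the bracket is at most $C\ell^2\|w\|^2e^{4\ell\|w\|}\pi(x)^2$, so $|S|\le C\ell^2\pi^2$. Therefore

$$(\rho_0-\pi)b=\frac{\operatorname{div}S}{2\pi}=\operatorname{div}\Big(\frac S{2\pi}\Big)+O_\pi(\ell^3).$$

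Substituting in (7), we find

$$Q^*\rho_0-\rho_0\approx E_1:=\operatorname{div}\operatorname{div}HT,\qquad T=\tfrac12\rho_0bb^\top-\frac S{2\pi}=O_\pi(\ell^2).\tag{8}$$

*Step 2: the second order.* Let $n=\lceil\ell^{-2}\rceil$. For $1\le j\le n$, define

$$[f]_j(x)=j^{-d/2}\int e^{-\|w\|^2/(4j)}|f(x+w)|\,dw.$$

Gaussian kernel bounds, (4) and $\ell\sqrt j\le2$ give

$$|\nabla^iH^jf|\le Cj^{-i/2}[f]_j\quad(i=0,1,2),\qquad [\pi]_j\le C\pi.\tag{9}$$

The operators $\mathcal A=\sum_{j=0}^{n-1}(1-j/n)H^j$ and $\mathcal B=n^{-1}\sum_{j=1}^nH^j$ satisfy $(H-I)\mathcal A=\mathcal B-I$. Put

$$\rho_1=\mathcal AE_1=\sum_{i=1}^nc_i\operatorname{div}\operatorname{div}H^iT,\qquad c_i=1-\frac{i-1}n.$$

By (9), $\rho_1=O_\pi(\ell^2\log n)=O_\pi(\ell)$. Also $\mathcal B\operatorname{div}T=O_\pi(\ell^2n^{-1/2})=O_\pi(\ell^3)$, so $\mathcal BE_1\approx0$. Hence (6) gives

$$Q^*\rho_1-\rho_1\approx-E_1+E_2,\qquad E_2:=-\operatorname{div}H(\rho_1b).\tag{10}$$

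*Step 3: removing the logarithm.* We claim that

$$[\rho_1]_j=O_\pi\big(\ell^2(1+\log(n/j))\big),\qquad1\le j\le n.\tag{11}$$

By covering with balls and using (4), it suffices to bound the mean of $|\rho_1|$ on each ball $D=B(z,\sqrt j)$ by $C\ell^2(1+\log(n/j))\pi(z)$.

By (9), the terms with $i>j$ contribute at most $C\ell^2\log(n/j)\pi(z)$. For the terms with $i\le j$, split $T$ into its parts inside and outside $B(z,2\sqrt j)$.

- The operator $\sum_{i\le j}c_i\operatorname{div}\operatorname{div}H^i$ has a Fourier multiplier bounded by $\sum_{i\ge1}\|k\|^2e^{-i\|k\|^2/2}\le2$. By Plancherel and Cauchy–Schwarz, the inner part contributes at most $C\ell^2\pi(z)$ to the mean.
- On $D$, the $i$th term of the outer part is at most $C\ell^2\pi(z)\,i^{-1}e^{-j/(8i)}\le C\ell^2\pi(z)/j$, and there are $j$ such terms.

This proves (11). Now put $\rho_2=\mathcal AE_2$. From (9) and (11),

$$|\rho_2|\le C\ell^3\pi\sum_{j=1}^n\frac{1+\log(n/j)}{\sqrt j}\le C\ell^2\pi,\qquad |\mathcal B(\rho_1b)|\le\frac{C\ell^3\pi}n\sum_{j=1}^n\Big(1+\log\frac nj\Big)\le C\ell^3\pi.$$

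Thus $Q^*\rho_2-\rho_2\approx\mathcal BE_2-E_2\approx-E_2$. Adding (8) and (10) shows that $\rho=\rho_0+\rho_1+\rho_2$ satisfies $Q^*\rho\approx\rho$. For small $\ell_0$ we also have $\pi/2\le\rho\le2\pi$.

*Step 4: the energy estimate.* Since $Q^*\pi\le C\pi$, the operator $Q$ is bounded on $L^2(\pi)$. Let $N$ represent $Q^*\rho-\rho$ as in (5). For $g\in L^2(\pi)$, put

$$\mathcal E=\iint\rho(x)Q(x,y)\big(g(y)-Qg(x)\big)^2\,dx\,dy.$$

Using $\int N\,dy=0$, we have

$$\|Qg\|_{L^2(\rho)}^2=\|g\|_{L^2(\rho)}^2-\mathcal E+\iint\pi(x)N(x,y)\big(g(y)^2-(Qg(x))^2\big)\,dx\,dy.$$

Factor the difference of squares and apply Cauchy–Schwarz. Since $N^2/Q\le C\ell^6e^{-\|y-x\|^2/8}$, the last integral is at most $C\ell^3\sqrt{\mathcal E}\,\|g\|_{L^2(\rho)}$. Maximizing over $\mathcal E$ gives

$$\|Qg\|^2_{L^2(\rho)}\le(1+C\ell^6)\|g\|^2_{L^2(\rho)}.$$

Iterate, and compare $\rho$ with $\pi$. ∎

**Lemma 4** (Descent over a block) There is $C_d$ such that, whenever $\ell>0$ and $s>C_d\min\{1,\ell^3\}$, there are $m\ge1$ and $c>0$ with the following property. Let $V=\langle p,\cdot\rangle+R_0$, where $p\in\mathbb R^d$, $R_0$ is $\ell$-Lipschitz and $R_0(0)=0$. Suppose that, for some unit vector $v$,

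$$V(z+rv)\ge V(z)+sr\qquad\text{for all }z\in\mathbb R^d,\ r\ge0.\tag{12}$$

Let $z_0=0$ and $z_{i+1}\in\arg\min_z\{V(z)+\frac12\|z-z_i+\xi_i\|^2\}$, with independent $\xi_i\sim N(0,I)$. Then the minimizers are a.s. unique, and $\mathbb EV(z_m)\le-c$.

*Proof* The envelope $U(y)=\min_w\{V(y+w)+\frac12\|w\|^2\}$ inherits (12) and the Lipschitz constant of $V$. Wherever $U$ is differentiable, the minimizing point is unique and equals $y-\nabla U(y)$. Each $y_i=z_i-\xi_i$ has a density, so a.s.

$$z_{i+1}=y_i-\nabla U(y_i),\qquad V(z_{i+1})\le U(y_i)\le V(y_i).$$

*Case 1: $\ell>\ell_0/8$.* A large $C_d$ ensures $s>\sqrt d$. Comparison with the point $-sv$ gives

$$\mathbb EV(z_1)\le V(-sv)+\tfrac12\mathbb E\|\xi_0-sv\|^2\le(d-s^2)/2<0.$$

*Case 2: $\ell\le\ell_0/8$ and $\|p\|\ge3\ell$.* Since $\|\nabla U-p\|\le\ell$, we have $\|z_m+mp+\sum_{i<m}\xi_i\|\le m\ell$. Therefore

$$\mathbb EV(z_m)\le-m(\|p\|^2-2\ell\|p\|-\ell^2)+\ell\sqrt{dm}\le-2m\ell^2+\ell\sqrt{dm}.$$

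*Case 3: $\ell\le\ell_0/8$ and $\|p\|<3\ell$.* Now $U$ is $4\ell$-Lipschitz, $s\le4\ell$, and $(y_i)$ is a Markov chain with the kernel $Q$ of Lemma 3. Let $\widetilde Q$ be the kernel associated with the $8\ell$-Lipschitz function $\widetilde U=U-s\langle v,\cdot\rangle$. Since $\langle v,\nabla U\rangle\ge s$,

$$\frac{Q(x,y)}{\widetilde Q(x,y)}=e^{-s\langle v,\,y-x+\nabla U(x)\rangle+s^2/2}\le e^{-s^2/2}e^{-s\langle v,y-x\rangle}.$$

Multiplication by $e^{-s\langle v,\cdot\rangle}$ is an isometry from $L^2(e^{-2U})$ onto $L^2(e^{-2\widetilde U})$. Applying Lemma 3 to $\widetilde U$ and taking $C_d$ large, we obtain

$$\|Q^m\|_{L^2(e^{-2U})\to L^2(e^{-2U})}\le2e^{m(C\ell^6-s^2/2)}\le2e^{-ms^2/4}.$$

Let $D=\{y:\|y\|\le m,\ U(y)>-ms^2/8\}$. As $\int\varphi^2e^{2U}\le C$, Cauchy–Schwarz gives

$$\mathbb P(y_m\in D)=\int\varphi\,Q^m1_D\le Cm^{d/2}e^{-ms^2/8}.$$

Also $\|y_m\|\le m/2+\|\sum_{i\le m}\xi_i\|$. Hence $P_m:=\mathbb P(U(y_m)>-ms^2/8)$ tends to zero uniformly in $V$, and $\mathbb E\|y_m\|^2\le Cm^2$. Since $U(y)\le\|y\|$,

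$$\mathbb EV(z_{m+1})\le-\tfrac18ms^2(1-P_m)+Cm\sqrt{P_m}.$$

The bounds in Cases 2 and 3 tend to $-\infty$ uniformly in $V$, so one $m$ serves both. ∎

## 3 Almost sure stationarity analysis

**Assumption 1**

(a) $\Phi$ is bounded below, $F$ is $L$-smooth for some $L$, and $R$ is $\ell$-Lipschitz.

(b) $\psi$ is $C^2$, and $\kappa^{-1}I\preceq\nabla^2\psi\preceq\kappa I$ for some $\kappa\ge1$.

(c) $g_t=\nabla F(x_t)+\xi_t$, where $\xi_t\sim N(0,\sigma^2I)$ is independent of $\mathcal F_t$. The minimizers in (2) are selected in any adapted way.

(d) The deterministic stepsizes are non-increasing, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

**Remark 2** Conditions (a)–(c) imply Assumption 1 of [12], with $\alpha_t=0$ and variance $d\sigma^2$. Replacing $(F,R,\xi_t,\eta_t)$ by $(F/\sigma,R/\sigma,\xi_t/\sigma,\sigma\eta_t)$ preserves the iterates and divides $\ell$, $\operatorname{res}$ and $G_t$ by $\sigma$. We therefore take $\sigma=1$ in the proofs.

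**Theorem 1** For every $\kappa\ge1$ there is $c_\kappa>0$ with the following property. For all $\ell,\sigma>0$ there are $a>0$ and an everywhere differentiable, compactly supported, $\ell$-Lipschitz function $R:\mathbb R^2\to[0,\infty)$ such that, with $F(x)=a\|x\|^2/2$,

$$\operatorname{res}(x)\ge c_\kappa\Gamma(\ell,\sigma)\qquad\text{whenever }\|x\|\ge1.$$

Under Assumption 1(b)–(d), and from any initial point, the iterates (2) are a.s. bounded. With positive probability,

$$\|x_t\|>1\quad\text{and}\quad\|G_t\|\ge c_\kappa\Gamma(\ell,\sigma)\tag{13}$$

for all large $t$. Moreover, there is $\bar\eta=\bar\eta(\ell,\sigma,\kappa,\psi)>0$ such that, if $\|x_1\|\ge2$ and $\eta_1\le\bar\eta$, then (13) holds for all $t\ge1$ with probability at least $1-\sum_t\eta_t^2$.

*Proof* *Step 1: the regularizer.* Use polar coordinates $(r,\theta)$, with unit vectors $e_r,e_\theta$. Put

$$\tau=\frac1{2\kappa^2},\qquad \varepsilon=\frac{\nu_0}{2\kappa}\min\{1,\ell\},\qquad a=c_0\varepsilon^3,$$

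where $\nu_0$ is from Lemma 2 and $c_0=c_0(\kappa)\le1$ is chosen in Step 3. For $j\ge2$ let

$$r_j=1+\frac1j,\qquad w_j=\frac1{20j^2},\qquad \Lambda_j=\frac\tau{j^4},\qquad u_j(x)=\frac{r+\tau\theta}{\Lambda_j}.$$

The phase $u_j$ is well defined modulo $2\pi$. Its gradient is $n/\Lambda_j$, where $n=e_r+(\tau/r)e_\theta$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals 1 on $[-3,3]$ and vanishes outside $[-4,4]$. Define

$$R(x)=\varepsilon\sum_{j\ge J}\Lambda_j\,\omega\Big(\frac{r-r_j}{w_j}\Big)h(u_j(x)).$$

Since $r_j-r_{j+1}>8w_j$, the summands are supported on disjoint shells in $\{1<r<2\}$. On the $j$th shell,

$$\nabla R=\varepsilon\,\omega\,h'(u_j)\,n+\varepsilon(\Lambda_j/w_j)\,\omega'\,h(u_j)\,e_r.$$

Choose $J\ge2$ so large that the second term has norm at most $a/4$. Near the unit circle $R=O((r-1)^4)$, so $R$ is differentiable there with zero gradient. Thus $R$ is differentiable everywhere, and $\|\nabla R\|\le3\varepsilon\le\min\{1,\ell\}$.

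The vector $v=\tau e_r-re_\theta$ is orthogonal to $n$. For $r\ge1/2$ we therefore have $\langle v,\nabla\Phi\rangle\ge\frac34\tau ar$ and $\|v\|\le\sqrt2\,r$. Because $v$ is continuous, the first inequality passes to Clarke subgradients. Hence

$$\operatorname{res}(x)\ge\tau a/2\qquad\text{for }\|x\|>1/2.\tag{14}$$

*Step 2: boundedness.* The optimality condition for a step from $x$ to $x'$ is

$$\nabla\psi(x')-\nabla\psi(x)=-\eta\big(ax+\xi+\nabla R(x')\big).\tag{15}$$

In particular,

$$\|x'-x\|\le\kappa\eta\,(a\|x\|+\|\xi\|+1).\tag{16}$$

Put $p_t=\nabla\psi(x_t)-\nabla\psi(0)$ and $W(p)=(\|p\|-\kappa/a)_+^2$. Since $\langle p_t,x_t\rangle\ge\|p_t\|^2/\kappa$, we have $\langle\nabla W(p_t),ax_t+\nabla R(x_{t+1})\rangle\ge0$. The gradient of $W$ is 2-Lipschitz, so (15) gives

$$\mathbb E[W(p_{t+1})|\mathcal F_t]\le(1+C\eta_t^2)W(p_t)+C\eta_t^2.$$

By the Robbins–Siegmund theorem and $\|x_t\|\le\kappa\|p_t\|$, the iterates are a.s. bounded.

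*Step 3: each shell pushes outward at its own stepsize.* In this step, $C$ depends only on $\kappa$. For $1\le r\le2$ put $M=(\nabla^2\psi(x))^{-1}$ and

$$\alpha=\langle n,Mn\rangle,\qquad \beta=\langle e_r,Mn\rangle,\qquad \lambda=\|Mn\|.$$

Then $\alpha,\lambda\in[1/\kappa,2\kappa]$ and $\beta\in[1/(2\kappa),2\kappa]$. On this annulus define

$$V_j(x)=r+\Lambda_j\frac{\beta(x)}{\alpha(x)}\,\chi_{\lambda(x),\,\varepsilon\alpha(x)}(u_j(x)),$$

and set $V_j=r$ elsewhere. Thus $|V_j-r|\le C\Lambda_j$.

Consider a step from a point $x$ of $\mathcal C_j=\{|r-r_j|\le2w_j\}$ with $\Lambda_j\le\eta<\Lambda_{j-1}$. Below, $o(1)$ refers to $j\to\infty$. It is uniform in $x$, in $\eta$, in the selected minimizer and in $\xi$ on bounded sets. The quantities $M,n,\alpha,\beta,\chi$ are those at $x$.

By (16), $x'-x=O(\Lambda_j)=o(w_j)$, so $\omega=1$ near $x'$. Write $u=u_j(x)$ and $u'=u_j(x')$, using the same local branch. Since $\eta/\Lambda_j\to1$, equation (15) gives

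$$(x'-x)/\Lambda_j=-M\big(ax+\xi+\varepsilon h'(u')n\big)+o(1).\tag{17}$$

Taking the inner product with $n$, we get

$$u'+\varepsilon\alpha h'(u')=u+Z-a\langle Mn,x\rangle+o(1),\qquad Z=-\langle Mn,\xi\rangle\sim N(0,\lambda^2).$$

So $|u'-Y|\le Ca+o(1)$, where $Y$ is as in Lemma 2 with $\nu=\varepsilon\alpha$. Now take the inner product of (17) with $e_r$, and use uniform continuity of the coefficients of $V_j$. This yields

$$\frac{V_j(x')-V_j(x)}{\Lambda_j}\ge-\langle Me_r,\xi\rangle+\frac\beta\alpha\big[\chi(Y)-\varepsilon\alpha h'(Y)-\chi(u)\big]-Ca-o(1).$$

The left side and the explicit terms on the right are bounded by $C(1+\|\xi\|)$ for all $\xi$. Hence the error remains $o(1)$ after taking expectations. By Lemma 2, the expectation is at least $\gamma_0\varepsilon^3/(2\kappa^3)-Ca-o(1)$.

Choose $c_0$ so that $Cc_0\le\gamma_0/(4\kappa^3)$. Then there is $\gamma>0$ such that, for all large $j$ and all such steps,

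$$\mathbb E[V_j(x')-V_j(x)]\ge\gamma\eta,\qquad |V_j(x')-V_j(x)|\le C\eta(1+\|\xi\|).\tag{18}$$

*Step 4: the shells form a barrier.* Suppose that $\|x_1\|\ge2$ and $\eta_1\le\bar\eta$, with $\bar\eta$ small. The index $j_t=\min\{j:\Lambda_j\le\eta_t\}$ is then large and non-decreasing, and $w_{j_t}\ge\sqrt{\eta_t}/80$. For each $k\ge1$, exclude the following two events.

1. $\|\xi_k\|>\eta_k^{-1/4}$.
2. For $j=j_k$ and some $t\ge k$ with $j_t=j$, the points $x_k,\dots,x_t$ lie in $\mathcal C_j$ and $V_j(x_{t+1})-V_j(x_k)\le-w_j$.

By the Gaussian tail bound, Lemma 1 and (18), each has probability at most $\exp(-c\eta_k^{-1/2})$. For small $\bar\eta$, the total excluded probability is at most $\sum_k\eta_k^2$. This also holds after undoing the scaling of Remark 2.

We claim that, outside these events,

$$\|x_{t+1}\|\ge r_{j_t}-2w_{j_t}>1\qquad\text{for all }t.\tag{19}$$

Suppose that (19) first fails at $t$, and let $j=j_t$. At the first time $t_0$ with $j_{t_0}=j$, we have $\|x_{t_0}\|>r_j+2w_j$. This follows from $\|x_1\|\ge2$ if $t_0=1$, and otherwise from (19) for the preceding shell.

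Let $k-1$ be the last time in $[t_0,t]$ at which the radius exceeds $r_j+2w_j$. By (16),

$$\|x_k\|\ge(1-\kappa a\eta_{k-1})(r_j+2w_j)-2\kappa\eta_{k-1}^{3/4}\ge r_j+w_j.$$

Hence $k\le t$, and $x_k,\dots,x_t\in\mathcal C_j$. But then

$$V_j(x_{t+1})-V_j(x_k)\le-3w_j+2C\Lambda_j\le-w_j,$$

which was excluded. This proves (19).

*Step 5: the projected gradient and general initial points.* If $\|x_t\|>1$ and $\eta_t\le\bar\eta$, then $\|x_t^+\|>1/2$ by (16). The optimality condition for $x_t^+$ and (14) give

$$\kappa\|G_t\|\ge\|ax_t+\nabla R(x_t^+)\|\ge\frac{\tau a}2-\frac{a\eta_t}2\|G_t\|.$$

So $\|G_t\|\ge\tau a/(4\kappa)$. This bound has the form $c_\kappa\min\{1,\ell^3\}$, which proves (13).

For an arbitrary initial point and stepsize sequence, choose $k\ge2$ with $\eta_k\le\bar\eta$ and $\sum_{t\ge k}\eta_t^2<1$. By (15), a sufficiently large $\xi_{k-1}$ forces $\|x_k\|\ge2$, and this has positive probability. Apply Step 4 from time $k$. ∎

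**Corollary 1** On the problem of Theorem 1, let $\|x_1\|\ge2$ and use the stepsizes of [12, Corollary 1], written as $\eta_t=1/(A+Bt^{1/2+\delta})$ with fixed $B>0$ and $\delta\in(0,1/2)$. Then

$$\mathbb P\Big(\inf_{t\ge1}\|G_t\|\ge c_\kappa\Gamma(\ell,\sigma)\Big)\to1\qquad\text{as }A\to\infty.$$

*Proof* Both $\eta_1$ and $\sum_t\eta_t^2$ tend to zero as $A\to\infty$. ∎

**Remark 3** Corollary 1 is consistent with the bound $o(t^{2\delta})$ proved in [12]. It shows that $\min_{i\le t}\|G_i\|^2$ need not approach zero, however small $\delta$ is. This is so even with unbiased noise, a strongly convex quadratic loss and a single critical point.

**Theorem 2** Suppose that Assumption 1 holds with $\psi=\|\cdot\|^2/2$. The condition $\sum_t\eta_t^2<\infty$ may be weakened to $\eta_t\to0$. Then, a.s. on the event that $(x_t)$ is bounded,

$$\operatorname{res}_\infty\le C_d\,\Gamma(\ell,\sigma),$$

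where $C_d$ depends only on the dimension.

*Proof* Fix $s>C_d\min\{1,\ell^3\}$ and take $m,c$ from Lemma 4. Let $\mathcal K$ be a compact subset of the open set $O=\{\operatorname{res}>s\}$. As in Lemma 4, the minimizer in (2) is a.s. unique, so the iterates form a Markov chain.

*Step 1: descent near $\mathcal K$.* Consider $m$ steps $x^0,\dots,x^m$ from $x^0\in\mathcal K$, with stepsizes $\theta_i\eta$, where $0<\theta_i\le1$ and $\eta\le1$. Put

$$\hat z_i=\frac{x^i-x^0}\eta,\qquad \hat R(z)=\frac{R(x^0+\eta z)-R(x^0)}\eta,\qquad \hat V(z)=\frac{\Phi(x^0+\eta z)-\Phi(x^0)}\eta.$$

Then $\hat R$ is $\ell$-Lipschitz, and $\hat z_{i+1}$ minimizes

$$\theta_i\big[\hat R(z)+\langle\nabla F(x^i)+\xi_i,z\rangle\big]+\tfrac12\|z-\hat z_i\|^2.\tag{20}$$

With constants independent of $x^0$, $\eta$ and the $\theta_i$, it follows that

$$\|\hat z_i\|\le C\Big(1+\sum_{k<m}\|\xi_k\|\Big),\qquad |\hat V(z)|\le C(\|z\|+\|z\|^2).\tag{21}$$

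We claim that there is $\delta\in(0,1)$ such that $\mathbb E\hat V(\hat z_m)\le-c/2$ whenever $\eta\le\delta$ and all $\theta_i\ge1-\delta$.

If not, take a sequence of violations with $\eta\to0$ and $\theta_i\to1$. Along a subsequence, $x^0\to\bar x\in\mathcal K$ and, by the Arzelà–Ascoli theorem, $\hat R\to R_0$ locally uniformly. Hence $\hat V\to V=\langle\nabla F(\bar x),\cdot\rangle+R_0$ locally uniformly.

Let $v$ be the direction of the element of least norm in $\partial\Phi(\bar x)$. Then $\langle v,p\rangle>s$ for all $p\in\partial\Phi(\bar x)$. By upper semicontinuity, the same holds for subgradients at nearby points. The mean value theorem now shows that $V$ satisfies (12).

Drive all these runs, and the chain $(z_i)$ of Lemma 4, by the same noise. If $\hat z_i\to z_i$, then by (20) every limit point of the bounded sequence $\hat z_{i+1}$ minimizes $V(z)+\frac12\|z-z_i+\xi_i\|^2$. This minimizer is a.s. unique, so induction gives $\hat z_m\to z_m$ a.s. By (21) and dominated convergence,

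$$\mathbb E\hat V(\hat z_m)\to\mathbb EV(z_m)\le-c.$$

This contradiction proves the claim.

*Step 2: the run cannot remain in $\mathcal K$.* Fix $t_0$ with $\eta_{t_0}\le\delta$, and let $t_i=t_0+im$. On $\{x_{t_i}\in\mathcal K\}$,

$$\mathbb E[\Phi(x_{t_{i+1}})-\Phi(x_{t_i})\,|\,\mathcal F_{t_i}]\le-\tfrac c2\eta_{t_i}+C'(\eta_{t_i}-\eta_{t_{i+1}}).$$

If $\eta_{t_{i+1}}\ge(1-\delta)\eta_{t_i}$, this is Step 1. Otherwise the left side is at most $C\eta_{t_i}$ by (21), and $C'=(C+c)/\delta$ suffices.

Let $I$ be the first $i$ with $x_{t_i}\notin\mathcal K$. Summing up to $I$ gives

$$\frac c2\,\mathbb E\sum_{i<I}\eta_{t_i}\le\max_{\mathcal K}\Phi-\inf\Phi+C'\eta_{t_0}<\infty.$$

Since $\sum_i\eta_{t_i}=\infty$, we have $I<\infty$ a.s. As $t_0$ can be arbitrarily large, a.s. the run does not eventually remain in $\mathcal K$.

Finally, exhaust $O$ by the interiors of an increasing sequence of compact subsets. A bounded run whose accumulation points all lie in $O$ eventually remains in one of these sets. Hence $\operatorname{res}_\infty\le s$ a.s. on bounded runs. Let $s$ decrease to $C_d\min\{1,\ell^3\}$ along a sequence. ∎

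**Corollary 2** Let $d\ge2$ and $\psi=\|\cdot\|^2/2$, and fix stepsizes satisfying Assumption 1(d). Let $s_d(\ell,\sigma)$ be the smallest number such that $\operatorname{res}_\infty\le s_d(\ell,\sigma)$ a.s. on bounded runs, for every initial point and every problem satisfying Assumption 1. Then

$$c_1\min\{\sigma,\ell^3/\sigma^2\}\le s_d(\ell,\sigma)\le C_d\min\{\sigma,\ell^3/\sigma^2\}.$$

*Proof* The upper bound is Theorem 2. For the lower bound, take $F=a\|x\|^2/2$ on $\mathbb R^d$, and let the regularizer of Theorem 1 with $\kappa=1$ act on the first two coordinates. These coordinates follow the planar iteration, and the residual is at least the planar residual. The boundedness argument in Step 2 of Theorem 1 holds in every dimension. ∎

**Remark 4** A mini-batch of size $N$ replaces $\sigma$ by $\sigma/\sqrt N$. In the setting of Corollary 2, the worst-case residual then has order

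$$\min\{\sigma/\sqrt N,\ N\ell^3/\sigma^2\}.$$

It grows linearly with the batch size until $N\asymp\sigma^2/\ell^2$, and only then decays. The worst-case problem depends on $N$.

**Remark 5** The restriction $d\ge2$ is necessary. For $d=1$, take $v=1$ in Lemma 4. Then $z_m\le-ms-\sum_{i<m}\xi_i$. If $|p|<3\ell$, then $V(z)\le sz+4\ell z_+$, so $\mathbb EV(z_m)\le-ms^2+4\ell\sqrt m$. The estimate of Case 2 holds for every $\ell$ and covers $|p|\ge3\ell$. So Lemma 4 holds for every $s>0$, and the proof of Theorem 2 gives $\operatorname{res}_\infty=0$.

## 4 Conclusions

With a general Lipschitz regularizer, the almost sure bound of [12] cannot be improved to convergence to stationarity, even under unbiased Gaussian noise. For bounded, unconstrained Euclidean runs in fixed dimension $d\ge2$, the best possible guarantee on the Clarke residual has order $\min\{\sigma,\ell^3/\sigma^2\}$. In the plane, no fixed mirror map satisfying Assumption 1 improves this order.

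The upper bound uses both the isotropy and the Gaussian form of the noise. Its dependence on the dimension, the sharp order for other noise laws and mirror maps, and a matching upper bound for $\|G_t\|$ are not settled here.
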